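\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.15in]{geometry}
\usepackage{times}
\usepackage{cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{conclusion}[theorem]{Conclusion}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\newcommand{\IF}{\widehat{I}_F}
\newcommand{\Da}{\widehat{D}_\alpha}
\newcommand{\Qa}{\widehat{Q}_\alpha}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
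\numberwithin{equation}{section}

\begin{document}

\title{Common ensembles simplify the chain rules for geometric distinguishability measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sequential protocols for estimating or discriminating quantum channels are limited by two chain rules, one for the right logarithmic derivative (RLD) Fisher information and one for the geometric R\'enyi relative entropy. In this paper, we derive both, in the finite-dimensional generality established by Katariya and Wilde, from two elementary facts: a completed square, and an expansion of two operators over the same pure states. The RLD chain rule, for a single parameter and differentiable families, then takes one inequality. Choi operators and complete positivity play no role, and the rule extends to positive trace-preserving maps. For the R\'enyi chain rule, with $\alpha\in(0,1)\cup(1,2]$ and arbitrary supports, we keep the ensemble step of Berta and Tomamichel and replace their appeal to data processing by an integral of the same completed square. Neither proof assumes an operator Jensen, transformer, or data-processing inequality. We also recover the amortization collapses and the Choi-operator formulas for both quantities.
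\end{abstract}

\section{Introduction}

An experimenter who wants to identify an unknown quantum channel may call it many times, feeding the processed output of each call into the next. To limit such a protocol, it is enough to control how much information a single call adds to what its input already carries. Katariya and Wilde \cite[Propositions~38 and~45]{KW21} established two inequalities of this kind for finite-dimensional systems. The first concerns the RLD Fisher information of states and channels that depend differentiably on a real parameter~$\theta$:
\begin{equation}
\IF\big(\cN^\theta_{A\to B}(\rho^\theta_{RA})\big)\le \IF(\rho^\theta_{RA})+\IF(\cN^\theta_{A\to B}).
\label{eq:main-RLD}
\end{equation}
The second concerns the geometric R\'enyi relative entropy of order $\alpha\in(0,1)\cup(1,2]$:
\begin{equation}
\Da\big(\cN_{A\to B}(\rho_{RA})\Vert\cM_{A\to B}(\sigma_{RA})\big)\le \Da(\rho_{RA}\Vert\sigma_{RA})+\Da(\cN\Vert\cM).
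\label{eq:main-Renyi}
\end{equation}
Here $\rho$ is a state, $\sigma\ge0$, $\cN$ is a channel, and $\cM$ is completely positive, with no restriction on supports. The interval $(1,2]$ goes back to Fang and Fawzi \cite{FF21}. The first rule excludes Heisenberg scaling whenever $\IF(\cN^\theta)$ is finite, and the second bounds the Chernoff exponent of sequential discrimination.

The proofs in \cite{KW21} begin by evaluating the channel terms in terms of Choi operators. They then express the output by post-selected teleportation, apply a transformer inequality, and evaluate the result on a tensor product. For $\alpha<1$, singular supports are analyzed by two regularizations and a second-order perturbation argument. The RLD rule was later extended to several parameters in \cite{KW21multi}. Huang and Wilde \cite{HW26} extended both bounds to processes without a causal order. Their proof also uses Choi operators, together with the operator Jensen inequality, and it reaches the RLD bound by perturbing the case $\alpha=2$.

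The shortest earlier proof of \eqref{eq:main-Renyi} that we know is due to Berta and Tomamichel \cite[Proposition~3]{BT22}, and it is the closest work to this one. They expand $\rho$ and $\sigma$ over a common ensemble, using a construction of Matsumoto \cite{Mat05,Mat13} that they write out for $\supp\rho\subseteq\supp\sigma$. They then attach a classical register and invoke the direct-sum rule and the data-processing inequality for $\Da$. That inequality is itself the case $\cN=\cM$ of \eqref{eq:main-Renyi}, and it carries the noncommutative part of the work. It is usually obtained from the operator Jensen inequality and the operator concavity or convexity of $x^\alpha$; see \cite[Theorem~73]{KW21} and \cite[Section~2.2]{HW26}. Fisher information is not treated in \cite{BT22}.

Our main observation is that \eqref{eq:main-RLD} reduces to the classical calculation once a state and its \emph{derivative} are expanded over the same pure states. To first order, the input then depends on $\theta$ only through classical weights, and the channel acts on fixed states. The two contributions to the output information add, because their cross term is the derivative of a constant trace. The only inequality needed is the subadditivity of $\Tr[H^\dagger Y^{-1}H]$ in $(H,Y)$, which comes from completing a square. The channel term never has to be evaluated. We know of no earlier proof of \eqref{eq:main-RLD} along these lines.

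Integrating the same square gives \eqref{eq:main-Renyi}. Here the final step is that of Berta and Tomamichel, and we claim no novelty for it. A reader who grants data processing and nested supports will find their argument as short as ours. The saving is in the complete proof: Lemma~\ref{lem:Q} below takes the place of the classical register, the direct-sum rule, and the data-processing theorem with its operator-theoretic prerequisites, and it covers singular supports at the same time. The individual tools are known, and we give their sources as they appear.

Section~\ref{sec:summary} lists the results, and Section~\ref{sec:prelim} proves the two elementary facts. Sections~\ref{sec:est} and~\ref{sec:disc} treat estimation and discrimination, and Section~\ref{sec:conc} concludes. Appendix~\ref{app:choi} derives the Choi-operator formulas, which the proofs of the chain rules do not use.

\section{Summary of Results}\label{sec:summary}

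All systems are finite-dimensional, and $\theta$ is a single real parameter.

\begin{enumerate}
\item In Section~\ref{sec:RLD-chain}, we prove the RLD chain rule for differentiable families of positive trace-preserving maps (Theorem~\ref{thm:RLD}). Its channel term involves only pure inputs to the map itself. Inequality \eqref{eq:main-RLD} is a special case.

\item In Sections~\ref{sec:Q} and~\ref{sec:Renyi-chain}, we prove \eqref{eq:main-Renyi} for $\alpha\in(0,1)\cup(1,2]$ and arbitrary supports, starting from the definition of $\Da$ (Theorem~\ref{thm:Renyi}). As in \cite{BT22}, positivity can replace complete positivity.

\item In Sections~\ref{sec:CRB} and~\ref{sec:Chernoff}, we recover the sequential Cram\'er--Rao and Chernoff bounds of \cite{KW21}. In Appendix~\ref{app:choi}, we recover the formulas that make them computable.
\end{enumerate}

\section{Quantum information preliminaries}\label{sec:prelim}

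A linear map is positive if it preserves positive semi-definiteness, and it is a channel if it is completely positive and preserves the trace. We suppress identity maps on reference systems, take inverses on supports, and reserve the letter $\psi$ for pure states.

\subsection{Completing the square}

For $Y\ge0$ and a matrix $H$ with as many rows as $Y$, set
\begin{equation}
J(H,Y):=\begin{cases}\Tr[H^\dagger Y^{-1}H]&\text{if the range of $H$ lies in $\supp Y$,}\\ +\infty&\text{otherwise.}\end{cases}
\end{equation}
The convexity of this function is classical; see, e.g., \cite{LR74}.

\begin{lemma}\label{lem:square}
With $X$ ranging over matrices of the same shape as $H$,
\begin{equation}
J(H,Y)=\sup_X\left\{2\operatorname{Re}\Tr[X^\dagger H]-\Tr[X^\dagger YX]\right\}.
\label{eq:var}
\end{equation}
Consequently, for finitely many weights $q_x>0$,
\begin{equation}
J\Big(\sum_x q_xH_x,\sum_x q_xY_x\Big)\le\sum_x q_x\,J(H_x,Y_x).
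\label{eq:J-sub}
\end{equation}
Moreover, $J$ is nonincreasing in $Y$, and $J(H,Y+\eps\tau)\uparrow J(H,Y)$ as $\eps\downarrow0$ for every $\tau\ge0$.
\end{lemma}

\begin{proof}
If the range condition holds, the expression in braces equals $J(H,Y)-\Vert Y^{1/2}X-Y^{-1/2}H\Vert_2^2$, and the square vanishes at $X=Y^{-1}H$. Otherwise, let $\Pi$ project onto $\ker Y$. Then $X=r\Pi H$ gives $2r\Vert\Pi H\Vert_2^2$, which is unbounded in $r$. This proves \eqref{eq:var}. The expression in braces is real-linear in $(H,Y)$ and nonincreasing in $Y$, which gives \eqref{eq:J-sub} and monotonicity. The limit follows by exchanging the suprema over $\eps$ and $X$.
\end{proof}

\subsection{Common ensembles}

The next construction is Matsumoto's \cite{Mat05,Mat13}. We do not need his theorems on its optimality.

\begin{lemma}\label{lem:ensemble}
Let $Y\ge0$, let $H$ be Hermitian with $\supp H\subseteq\supp Y$, and let $\Delta:=Y^{-1/2}HY^{-1/2}$, regarded as an operator on $\supp Y$ with eigenvalues $\lambda_x$. There are pure states $\psi_x$ and weights $q_x>0$ such that, for every function $f$,
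\begin{equation}
Y=\sum_x q_x\psi_x,\qquad H=\sum_x q_x\lambda_x\psi_x,\qquad \Tr[Yf(\Delta)]=\sum_x q_xf(\lambda_x).
\end{equation}
In particular, $J(H,Y)=\Tr[Y\Delta^2]=\sum_xq_x\lambda_x^2$.
\end{lemma}

\begin{proof}
Take an orthonormal eigenbasis $\{|x\rangle\}_x$ of $\Delta$ in $\supp Y$, and define $q_x:=\langle x|Y|x\rangle$ and $q_x\psi_x:=Y^{1/2}|x\rangle\!\langle x|Y^{1/2}$. Then $Y^{1/2}f(\Delta)Y^{1/2}=\sum_xq_xf(\lambda_x)\psi_x$. Choose $f(\lambda)=1$, choose $f(\lambda)=\lambda$, or take the trace.
\end{proof}

\subsection{Sequential protocols}

A sequential protocol with $n$ calls consists of a state $\rho_{R_1A}$, channels $\cS^i_{R_iB\to R_{i+1}A}$, and a final measurement, all chosen independently of the unknown channel. When that channel is $\cN_{A\to B}$, the measured state is
\begin{equation}
\omega^{\cN}:=(\cN\circ\cS^{n-1}\circ\cN\circ\cdots\circ\cS^1\circ\cN)(\rho_{R_1A}).
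\label{eq:protocol}
\end{equation}

\section{Limits on channel estimation}\label{sec:est}

\subsection{RLD Fisher information and its chain rule}\label{sec:RLD-chain}

Fix a value of $\theta$. A dot denotes the derivative at that value, and families need to be differentiable only there.

\begin{definition}[RLD Fisher information \cite{YL73,Hay11}]
For families of states and of channels, respectively,
\begin{equation}
\IF(\rho^\theta):=J(\dot\rho,\rho^\theta),\qquad
\IF(\cN^\theta_{A\to B}):=\sup_{\rho_{RA}}\IF\big(\cN^\theta_{A\to B}(\rho_{RA})\big).
\end{equation}
The supremum runs over all systems $R$ and all parameter-independent states $\rho_{RA}$.
\end{definition}

\begin{theorem}[Chain rule]\label{thm:RLD}
For a differentiable family $\rho^\theta$ of states and a differentiable family $\cE^\theta$ of positive trace-preserving maps,
\begin{equation}
\IF\big(\cE^\theta(\rho^\theta)\big)\le\IF(\rho^\theta)+\sup_\psi\IF\big(\cE^\theta(\psi)\big),
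\label{eq:RLD-chain}
\end{equation}
where $\psi$ ranges over parameter-independent pure input states.
\end{theorem}

\begin{proof}
We may assume that the right-hand side is finite. At the fixed value of $\theta$, Lemma~\ref{lem:ensemble} gives
\begin{equation}
\rho^\theta=\sum_xq_x\psi_x,\qquad\dot\rho=\sum_xq_x\lambda_x\psi_x,\qquad\IF(\rho^\theta)=\sum_xq_x\lambda_x^2 .
\end{equation}
Put $\omega_x:=\cE^\theta(\psi_x)$ and $\dot\omega_x:=\dot\cE(\psi_x)$. By the product rule, the output $\sum_xq_x\omega_x$ has derivative $\cE^\theta(\dot\rho)+\dot\cE(\rho^\theta)=\sum_xq_x(\lambda_x\omega_x+\dot\omega_x)$. Finiteness gives $\supp\dot\omega_x\subseteq\supp\omega_x$, so we can apply \eqref{eq:J-sub} and expand:
\begin{align}
\IF\big(\cE^\theta(\rho^\theta)\big)&\le\sum_xq_x\,J(\lambda_x\omega_x+\dot\omega_x,\omega_x)\notag\\
&=\sum_xq_x\left(\lambda_x^2\Tr\omega_x+2\lambda_x\Tr\dot\omega_x+J(\dot\omega_x,\omega_x)\right).
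\label{eq:key}
\end{align}
Trace preservation gives $\Tr\omega_x=1$ and $\Tr\dot\omega_x=0$. The last line is therefore $\IF(\rho^\theta)+\sum_xq_x\IF(\cE^\theta(\psi_x))$, and $\sum_xq_x=1$.
\end{proof}

The estimate \eqref{eq:key} is an RLD version of the extended convexity of Fisher information \cite{AR15}, and it is closely related to the classical--quantum decomposition in \cite{KW21}. It becomes a chain rule because the classical Fisher information of Matsumoto's weights is exactly $\IF(\rho^\theta)$.

\begin{corollary}
The chain rule \eqref{eq:main-RLD} holds for all differentiable families of states and channels. Consequently, amortization collapses:
\begin{equation}
\sup_{\rho^\theta_{RA}}\left[\IF\big(\cN^\theta(\rho^\theta_{RA})\big)-\IF(\rho^\theta_{RA})\right]=\IF(\cN^\theta),
\end{equation}
where the supremum runs over all $R$ and all families with $\IF(\rho^\theta_{RA})<\infty$.
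\end{corollary}

\begin{proof}
Take $\cE^\theta=\operatorname{id}_R\otimes\cN^\theta$. The supremum in \eqref{eq:RLD-chain} is then at most $\IF(\cN^\theta)$ by definition. This gives \eqref{eq:main-RLD} and the inequality ``$\le$''. Constant input families give ``$\ge$''.
\end{proof}

\subsection{Cram\'er--Rao bound for sequential estimation}\label{sec:CRB}

Apply Theorem~\ref{thm:RLD} to each map in \eqref{eq:protocol}. The initial state has zero information, each $\cS^i$ adds at most zero, and each call adds at most $\IF(\cN^\theta)$. Hence $\IF(\omega^{\cN^\theta})\le n\IF(\cN^\theta)$. The RLD Cram\'er--Rao bound \cite{YL73} says that an unbiased estimator obtained by measuring $\omega^\theta$ has variance at least $1/\IF(\omega^\theta)$. We thus recover the following result of \cite{KW21}.

\begin{conclusion}
For a differentiable channel family, every unbiased estimator $\hat\theta$ produced by a sequential protocol with $n$ calls satisfies
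\begin{equation}
\operatorname{Var}(\hat\theta)\ge\frac{1}{n\,\IF(\cN^\theta)}.
\end{equation}
In particular, Heisenberg scaling is impossible if $\IF(\cN^\theta)<\infty$.
\end{conclusion}

\begin{remark}
If all the memories $R_i$ are trivial, Theorem~\ref{thm:RLD} lets us replace $\IF(\cN^\theta)$ by $\sup_{\psi_A}\IF(\cN^\theta(\psi_A))$, which can be strictly smaller. For the qubit channel $\rho\mapsto(1-\theta)\rho+\theta\Tr[\rho]I/2$ with $0<\theta<1$, this supremum is $1/[\theta(2-\theta)]$, whereas a maximally entangled input gives $3/[\theta(4-3\theta)]$.
\end{remark}

\section{Limits on channel discrimination}\label{sec:disc}

Throughout this section, $\alpha\in(0,1)\cup(1,2]$ and $s:=\operatorname{sgn}(\alpha-1)$.

\subsection{Geometric R\'enyi relative entropy}\label{sec:Q}

\begin{definition}[Geometric R\'enyi relative entropy \cite{Mat13,FF21,KW21}]
For $\rho\ge0$ and $\sigma>0$, let $G_\alpha(\sigma,\rho):=\sigma^{1/2}(\sigma^{-1/2}\rho\sigma^{-1/2})^\alpha\sigma^{1/2}$. For all $\rho,\sigma\ge0$, let
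\begin{equation}
\Qa(\rho\Vert\sigma):=\lim_{\eps\downarrow0}\Tr G_\alpha(\sigma+\eps I,\rho),\qquad
\Da(\rho\Vert\sigma):=\frac{1}{\alpha-1}\ln\Qa(\rho\Vert\sigma).
\label{eq:def-Q}
\end{equation}
For a channel $\cN$ and a completely positive map $\cM$, let
\begin{equation}
\Da(\cN\Vert\cM):=\sup_{\rho_{RA}}\Da\big(\cN(\rho_{RA})\Vert\cM(\rho_{RA})\big),
\end{equation}
with the supremum over all systems $R$ and all states $\rho_{RA}$.
\end{definition}

Rescaling $\eps$ in \eqref{eq:def-Q} shows that
\begin{equation}
\Qa(q\lambda\rho\Vert q\sigma)=q\lambda^\alpha\,\Qa(\rho\Vert\sigma)\qquad(q>0,\ \lambda\ge0),
\label{eq:scaling}
\end{equation}
with the convention $0\cdot\infty=0$. The other two properties that we need are inherited from $J$ through an integral. Representations of this type are standard in the theory of operator means \cite{PW75,KA80,HUW21}.

\begin{lemma}\label{lem:Q}
For positive semi-definite arguments, the limit in \eqref{eq:def-Q} exists in $[0,\infty]$, and
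\begin{align}
s\Qa\Big(\sum_x\rho_x\Big\Vert\sum_x\sigma_x\Big)&\le\sum_xs\Qa(\rho_x\Vert\sigma_x)\quad\text{for finite sums},\label{eq:Q-sub}\\
s\Qa(\rho\Vert\sigma+\eps\tau)&\uparrow s\Qa(\rho\Vert\sigma)\quad\text{as $\eps\downarrow0$, for every $\tau\ge0$}.\label{eq:Q-lim}
\end{align}
\end{lemma}

\begin{proof}
For $\alpha=2$, Lemma~\ref{lem:square} gives $\widehat Q_2(\rho\Vert\sigma)=J(\rho,\sigma)$ and both claims. Otherwise, let $\kappa:=1$ if $\alpha<1$ and $\kappa:=0$ if $\alpha>1$. The substitution $t=\lambda u$ shows that
\begin{equation}
s\lambda^\alpha=c_\alpha\int_0^\infty\Big(\frac{\lambda^2}{\lambda+t}-\kappa\lambda\Big)t^{\alpha-2}\,dt,
\qquad\frac1{c_\alpha}:=\int_0^\infty\frac{u^{\alpha+\kappa-2}}{1+u}\,du\in(0,\infty),
\end{equation}
for $\lambda>0$, and the identity is trivial for $\lambda=0$. For $\sigma>0$, apply it to $\sigma^{-1/2}\rho\sigma^{-1/2}$ and multiply by $\sigma^{1/2}$ on both sides:
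\begin{equation}
sG_\alpha(\sigma,\rho)=c_\alpha\int_0^\infty\big(\rho(\rho+t\sigma)^{-1}\rho-\kappa\rho\big)\,t^{\alpha-2}\,dt.
\label{eq:G-int}
\end{equation}
The trace of the right-hand side is
\begin{equation}
K(\rho,\sigma):=c_\alpha\int_0^\infty\big(J(\rho,\rho+t\sigma)-\kappa\Tr\rho\big)\,t^{\alpha-2}\,dt.
\label{eq:K}
\end{equation}
This integral has a value in $(-\infty,\infty]$ for every $\sigma\ge0$, because its integrand dominates the integrable one belonging to $\sigma+I$. By Lemma~\ref{lem:square} and monotone convergence, $K$ is subadditive and $K(\rho,\sigma+\eps\tau)\uparrow K(\rho,\sigma)$. The choice $\tau=I$ shows that the limit in \eqref{eq:def-Q} exists and that $s\Qa=K$ for all $\rho,\sigma\ge0$.
\end{proof}

For a state $\rho$, \eqref{eq:Q-lim} gives $\Da(\rho\Vert\sigma)\ge\Da(\rho\Vert\sigma+I)>-\infty$, so the sums of divergences below are well defined.

\subsection{Chain rule and amortization collapse}\label{sec:Renyi-chain}

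We now carry out the ensemble step of \cite{BT22}, with Lemma~\ref{lem:Q} in place of data processing.

\begin{theorem}[Chain rule]\label{thm:Renyi}
Let $\alpha\in(0,1)\cup(1,2]$, let $\rho$ be a state, and let $\sigma\ge0$. If $\cE$ and $\cF$ are positive maps and $\cE$ preserves the trace, then
\begin{equation}
\Da\big(\cE(\rho)\Vert\cF(\sigma)\big)\le\Da(\rho\Vert\sigma)+\sup_\psi\Da\big(\cE(\psi)\Vert\cF(\psi)\big).
\end{equation}
\end{theorem}

\begin{proof}
Call the supremum $d$. We may assume that it is finite, and then $s\Qa(\cE(\psi)\Vert\cF(\psi))\le se^{(\alpha-1)d}$ for all $\psi$. For $\eps>0$, Lemma~\ref{lem:ensemble} gives
\begin{equation}
\sigma+\eps I=\sum_xq_x\psi_x,\qquad\rho=\sum_xq_x\lambda_x\psi_x,\qquad\Qa(\rho\Vert\sigma+\eps I)=\sum_xq_x\lambda_x^\alpha,
\label{eq:ens-Renyi}
\end{equation}
with $\lambda_x\ge0$. By \eqref{eq:Q-sub} and \eqref{eq:scaling},
\begin{align}
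s\Qa\big(\cE(\rho)\Vert\cF(\sigma)+\eps\cF(I)\big)&\le\sum_xq_x\lambda_x^\alpha\,s\Qa\big(\cE(\psi_x)\Vert\cF(\psi_x)\big)\notag\\
&\le se^{(\alpha-1)d}\,\Qa(\rho\Vert\sigma+\eps I).
\end{align}
Let $\eps\downarrow0$ at both ends, using \eqref{eq:Q-lim}, and apply the increasing function $u\mapsto\ln(su)/(\alpha-1)$.
\end{proof}

\begin{corollary}
For $\alpha\in(0,1)\cup(1,2]$, a channel $\cN$, and a completely positive map $\cM$, the chain rule \eqref{eq:main-Renyi} holds for every state $\rho_{RA}$ and every $\sigma_{RA}\ge0$. Consequently,
\begin{equation}
\sup_{\rho_{RA},\sigma_{RA}}\left[\Da\big(\cN(\rho_{RA})\Vert\cM(\sigma_{RA})\big)-\Da(\rho_{RA}\Vert\sigma_{RA})\right]=\Da(\cN\Vert\cM),
\end{equation}
where the supremum runs over all $R$ and all such pairs with finite divergence.
\end{corollary}

\begin{proof}
Taking $\cE=\operatorname{id}_R\otimes\cN$ and $\cF=\operatorname{id}_R\otimes\cM$ gives \eqref{eq:main-Renyi} and ``$\le$''. Taking $\sigma=\rho$ gives ``$\ge$'', since $\Da(\rho\Vert\rho)=0$.
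\end{proof}

\subsection{Chernoff bound for sequential discrimination}\label{sec:Chernoff}

Let $\cN$ and $\cM$ be channels with prior probabilities $p$ and $1-p$, where $0<p<1$. Applying Theorem~\ref{thm:Renyi} to each map in \eqref{eq:protocol} gives $\Da(\omega^\cN\Vert\omega^\cM)\le n\Da(\cN\Vert\cM)$.

To convert this into an error bound, use \eqref{eq:ens-Renyi} with $\rho=\omega^\cN$ and $\sigma=\omega^\cM$, and set $a_x:=pq_x\lambda_x$ and $b_x:=(1-p)q_x$. Every test $0\le\Lambda\le I$ satisfies
\begin{equation}
p\Tr[(I-\Lambda)\omega^\cN]+(1-p)\Tr[\Lambda(\omega^\cM+\eps I)]
\ge\sum_x\min\{a_x,b_x\}\ge\frac{\big(\sum_x\sqrt{a_xb_x}\big)^2}{\sum_x(a_x+b_x)},
\end{equation}
where the last step is the Cauchy--Schwarz inequality. As $\eps\downarrow0$, the right-hand side tends to $p(1-p)\exp[-\widehat D_{1/2}(\omega^\cN\Vert\omega^\cM)]$. We thus recover another result of \cite{KW21}.

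\begin{conclusion}
The error probability $p_e$ of every sequential protocol that discriminates these two channels with $n$ calls satisfies
\begin{equation}
-\frac1n\ln p_e\le\widehat D_{1/2}(\cN\Vert\cM)-\frac1n\ln[p(1-p)].
\end{equation}
\end{conclusion}

\section{Conclusion}\label{sec:conc}

In finite dimensions, both chain rules follow by expanding the input over a common ensemble and applying subadditivity at the output. For the RLD Fisher information, subadditivity is a completed square. For the geometric R\'enyi relative entropy with $\alpha\in(0,1)\cup(1,2]$, it is that square or an integral of it. Data processing for either quantity comes out as the special case in which the map carries no information.

The argument uses the fact that there is only one parameter. With several parameters, the operators $\rho^{-1/2}(\partial_j\rho)\rho^{-1/2}$ need not share an eigenbasis, and we do not reprove the matrix-valued rule of \cite{KW21multi}. We also rely on a definite order of the channel calls, so the process inequalities of \cite{HW26} lie outside our scope. It would be interesting to find an equally short route to them.

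\begin{thebibliography}{99}

\bibitem{KW21}
Vishal Katariya and Mark~M. Wilde.
Geometric distinguishability measures limit quantum channel estimation and discrimination.
{\em Quantum Information Processing}, 20(2):78, 2021. arXiv:2004.10708.

\bibitem{FF21}
Kun Fang and Hamza Fawzi.
Geometric R\'enyi divergence and its applications in quantum channel capacities.
{\em Communications in Mathematical Physics}, 384(3):1615--1677, 2021. arXiv:1909.05758.

\bibitem{KW21multi}
Vishal Katariya and Mark~M. Wilde.
RLD Fisher information bound for multiparameter estimation of quantum channels.
2020. arXiv:2008.11178.

\bibitem{HW26}
Zixin Huang and Mark~M. Wilde.
Geometric R\'enyi divergence and RLD Fisher information under quantum processes without definite causal order.
2026. arXiv:2610.39217.

\bibitem{BT22}
Mario Berta and Marco Tomamichel.
Chain rules for quantum channels.
2022. arXiv:2204.11153.

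\bibitem{Mat05}
Keiji Matsumoto.
Reverse estimation theory, complementarity between SLD and RLD, and monotone distances.
2005. arXiv:quant-ph/0511170.

\bibitem{Mat13}
Keiji Matsumoto.
A new quantum version of $f$-divergence.
2013. arXiv:1311.4722.

\bibitem{LR74}
Elliott~H. Lieb and Mary~Beth Ruskai.
Some operator inequalities of the Schwarz type.
{\em Advances in Mathematics}, 12(2):269--273, 1974.

\bibitem{YL73}
Horace Yuen and Melvin Lax.
Multiple-parameter quantum estimation and measurement of nonselfadjoint observables.
{\em IEEE Transactions on Information Theory}, 19(6):740--750, 1973.

\bibitem{Hay11}
Masahito Hayashi.
Comparison between the Cramer--Rao and the mini-max approaches in quantum channel estimation.
{\em Communications in Mathematical Physics}, 304(3):689--709, 2011. arXiv:1003.4575.

\bibitem{AR15}
S.~Alipour and A.~T. Rezakhani.
Extended convexity of quantum Fisher information in quantum metrology.
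{\em Physical Review A}, 91(4):042104, 2015.

\bibitem{PW75}
W.~Pusz and S.~L. Woronowicz.
Functional calculus for sesquilinear forms and the purification map.
{\em Reports on Mathematical Physics}, 8(2):159--170, 1975.

\bibitem{KA80}
Fumio Kubo and Tsuyoshi Ando.
Means of positive linear operators.
{\em Mathematische Annalen}, 246(3):205--224, 1980.

\bibitem{HUW21}
Fumio Hiai, Yoshimichi Ueda, and Shuhei Wada.
Pusz--Woronowicz functional calculus and extended operator convex perspectives.
2021. arXiv:2105.09549.

\end{thebibliography}

\appendix

\section{Choi-operator formulas for the channel quantities}\label{app:choi}

The chain rules are often applied with their channel terms written explicitly. The formulas are due to Hayashi \cite{Hay11} for the RLD Fisher information, to Fang and Fawzi \cite{FF21} for $\alpha>1$, and to Katariya and Wilde \cite{KW21} for $\alpha<1$. We show here that they also follow from \eqref{eq:var}.

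Let $R\simeq A$ and $\Gamma_{RA}:=\sum_{i,j}|ii\rangle\!\langle jj|$. Write $\Gamma^\cN:=\cN_{A\to B}(\Gamma_{RA})$, and abbreviate $\Gamma^\theta:=\Gamma^{\cN^\theta}$.

\begin{proposition}
For a differentiable channel family,
\begin{equation}
\IF(\cN^\theta)=\big\Vert\Tr_B[\dot\Gamma\,(\Gamma^\theta)^{-1}\dot\Gamma]\big\Vert_\infty
\label{eq:choi-RLD}
\end{equation}
if $\supp\dot\Gamma\subseteq\supp\Gamma^\theta$, and $\IF(\cN^\theta)=\infty$ otherwise.

For a channel $\cN$ and a completely positive map $\cM$,
\begin{equation}
\Da(\cN\Vert\cM)=\frac{1}{\alpha-1}\ln
\begin{cases}
\lambda_{\min}(\Tr_BG)&\text{if }\alpha\in(0,1),\\
\lambda_{\max}(\Tr_BG)&\text{if }\alpha\in(1,2]\text{ and }\supp\Gamma^\cN\subseteq\supp\Gamma^\cM,
\end{cases}
\label{eq:choi-Renyi}
\end{equation}
where $G$ is the limit of $G^\eps:=G_\alpha(\Gamma^\cM+\eps I,\Gamma^\cN)$ as $\eps\downarrow0$. If $\alpha\in(1,2]$ and the support condition fails, then $\Da(\cN\Vert\cM)=\infty$.
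\end{proposition}

\begin{proof}
When a required support condition fails, the maximally entangled input gives $+\infty$. For $\IF$ and $\alpha=2$, this is the definition of $J$. For $1<\alpha<2$, call the two outputs $\rho$ and $\sigma$, and let $\Pi$ project onto $\ker\sigma$. The choice $X=\Pi$ in \eqref{eq:var} gives $J(\rho,\rho+t\sigma)\ge\Tr[\Pi\rho]>0$ for all $t$, so \eqref{eq:K} diverges.

Now consider the remaining cases. Theorem~\ref{thm:RLD} with a constant input, and Theorem~\ref{thm:Renyi} with $\sigma=\rho$, show that pure inputs suffice. Every pure state on $R'A$ has the form $Z\Gamma_{RA}Z^\dagger$, where $Z$ maps $R$ to $R'$ and $Z^\dagger Z$ is a state. Its output is $Z\Gamma^\cN Z^\dagger$. For Hermitian $H$ and $Y\ge0$ on $RB$ with $\supp H\subseteq\supp Y$, substituting $X'=Z^\dagger X$ in \eqref{eq:var} gives
\begin{equation}
J(ZHZ^\dagger,ZYZ^\dagger)\le J(HZ^\dagger,Y)=\Tr\big[Z^\dagger Z\,\Tr_B[HY^{-1}H]\big],
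\label{eq:filter}
\end{equation}
with equality if $Z$ is invertible. The states $Z^\dagger Z$ with $Z$ invertible are dense among the states on $R$. Taking $(H,Y)=(\dot\Gamma,\Gamma^\theta)$ and optimizing over $Z$ therefore proves \eqref{eq:choi-RLD}.

Next take $(H,Y)=(\Gamma^\cN,\Gamma^\cN+t(\Gamma^\cM+\eps I))$ in \eqref{eq:filter}, subtract $\kappa\Tr[Z\Gamma^\cN Z^\dagger]$, and integrate as in \eqref{eq:G-int}--\eqref{eq:K}. If $\alpha=2$, take $(H,Y)=(\Gamma^\cN,\Gamma^\cM+\eps I)$ instead, with no integration. In either case,
\begin{equation}
s\Qa\big(Z\Gamma^\cN Z^\dagger\Vert Z\Gamma^\cM Z^\dagger+\eps ZZ^\dagger\otimes I_B\big)\le s\Tr[Z^\dagger Z\,\Tr_BG^\eps],
\end{equation}
with equality if $Z$ is invertible. The limit $G$ exists: for $\alpha<1$, \eqref{eq:G-int} shows that $G^\eps\ge0$ decreases as $\eps\downarrow0$, and for $\alpha>1$ we can restrict to $\supp\Gamma^\cM$ and use continuity. Letting $\eps\downarrow0$ with \eqref{eq:Q-lim}, and then optimizing over $Z$, shows that the supremum of $s\Qa$ over pure inputs is $\lambda_{\max}(s\Tr_BG)$. This is \eqref{eq:choi-Renyi}.
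\end{proof}

\end{document}
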